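# A Short Proof of the Error Bounds for Regularization by Denoising under Mismatched Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reconstruction methods are often run with a learned prior that only approximates the intended one. Shoushtari, Liu, Hu, and Kamilov bounded the resulting error for steepest-descent regularization by denoising (SD-RED), using one argument for contractive priors and another for nonexpansive priors. This note derives both bounds from a single Lipschitz estimate, proved with elementary calculus and the triangle inequality. The proof uses the original assumptions, allows larger step sizes, and gives smaller constants. For contractive priors, the bound obtained is attained at every iteration.

## 1 Introduction

Many methods for imaging inverse problems combine a physical measurement model with a learned image prior. A basic example is the *steepest descent* form of *regularization by denoising (SD-RED)* [2], in which the prior is a denoising operator. In practice, the available denoiser may have been trained on the wrong images, or may only approximate a desired estimator. One then needs to know how much this mismatch affects the reconstruction.

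The main result of Shoushtari et al. [1] answers this question in two parts. Their Theorem 1 bounds the distance to the true solution when the true prior is a contraction. Their Theorem 2 bounds the average squared residual when it is nonexpansive. The two parts have separate proofs, which together use four propositions and three quoted lemmas from monotone operator theory.

In this note, we replace those seven statements by one short proposition. Applied at the step size of the algorithm, it gives the first bound. Applied at its largest admissible step size, it gives the second. Beyond calculus, we use only Banach's fixed-point theorem, which supplies the solution in the contractive case.

## 2 Background

**SD-RED.** Let $g:\mathbb R^n\to\mathbb R$ be a data-fidelity term, $D:\mathbb R^n\to\mathbb R^n$ a prior, and $\tau>0$ a regularization parameter. SD-RED looks for a point in the zero set $\mathrm{Zer}(G)$ of

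$$G(x):=\nabla g(x)+\tau\,(x-D(x))$$

by iterating $I-\gamma G$ with a step size $\gamma>0$. All norms below are Euclidean.

**The existing proof.** For contractive priors, [1] shows that $I-D$ is strongly monotone, deduces that $G$ is strongly monotone and Lipschitz continuous, and then finds the steps for which a quadratic in $\gamma$ lies in $(0,1)$. These are its Lemma 3 and Propositions 3–4. For nonexpansive priors, it starts again from the Baillon–Haddad theorem [3] and passes twice through the equivalent descriptions of cocoercive operators. These are its Lemmas 1–2 and Propositions 1–2, which follow Sun, Liu, and Kamilov [4].

**Other related work.** The argument closest to ours is that of Gilton, Ongie, and Willett [5, Theorem 1]. They use the splitting (6) below for quadratic $g$, with $\tau=1$, steps below $1/(L+1)$, and no mismatch. Bounding a gradient step through the eigenvalues of the Hessian is classical. It underlies the second-order proof of the Baillon–Haddad theorem by Bauschke and Combettes [6, Section 3], who credit Dunn [7]. The endpoint case of our Proposition 1, with $\lambda=1$ and $s=2/(L+2\tau)$, occurs as an intermediate step in [1, 4].

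The ways in which we accumulate errors are also standard. See [8] for growth recursions and [9] for telescoping in inexact nonexpansive iterations. Later analyses of prior mismatch treat ADMM [10] and proximal gradient methods [11, 12] under different assumptions.

**Our contributions.** We do not claim the individual tools as new. The simplification is that the splitting of [5], carried to general convex $g$ and to the step size $2/(L+2\tau)$, proves both parts of the result of [1]. The strong monotonicity argument disappears, and neither the Baillon–Haddad theorem nor any equivalence between operator classes has to be imported.

## 3 Theoretical Analysis

We study the iteration in which a mismatched prior $\widehat D$ takes the place of $D$:

$$x^k=x^{k-1}-\gamma\left[\nabla g(x^{k-1})+\tau\big(x^{k-1}-\widehat D(x^{k-1})\big)\right],\qquad k\ge1.\tag{1}$$

The assumptions are those of [1], with the same numbering.

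**Assumption 1.** *The data-fidelity term $g$ is convex and differentiable, and $\nabla g$ is $L$-Lipschitz for some $L>0$.*

**Assumption 2.** *The true prior $D$ is $\lambda$-Lipschitz for some $0<\lambda\le1$.*

**Assumption 3.** *There are $\sigma,\varepsilon>0$ such that $\|\widehat D(x)-D(x)\|\le\sigma\varepsilon$ for every $x\in\mathbb R^n$.*

We do not require second derivatives of $g$, derivatives of $D$, or continuity of $\widehat D$. Throughout, we write

$$M:=L+2\tau,\qquad R_0:=\|x^0-x^*\|,$$

where $x^*$ is the zero of $G$ under consideration. The first theorem concerns contractive priors.

**Theorem 1.** *Let Assumptions 1–3 hold with $\lambda<1$, and let $0<\gamma\le2/M$. Then $G$ has exactly one zero $x^*$, and for every $t\ge1$ the iterates (1) satisfy*

$$\|x^t-x^*\|\le\eta^tR_0+(1-\eta^t)\,\frac{\sigma\varepsilon}{1-\lambda},\qquad\eta:=1-\gamma\tau(1-\lambda)\in(0,1).\tag{2}$$

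Appendix 6.1 contains the proof. To compare with [1, Theorem 1], put $\mu:=(1-\lambda)\tau$ and $\ell:=L+(1+\lambda)\tau$. That theorem asserts the bound

$$\|x^t-x^*\|\le\eta^tR_0+\tau\sigma\varepsilon A,\qquad A=\frac{\gamma}{1-\eta},$$

for $0<\gamma<\mu/\ell^2$. These steps are covered because $\mu/\ell^2<1/\ell<2/M$, and the bound follows from (2) because $\tau A=1/(1-\lambda)$. The rate used in the proof in [1] is $(1-2\gamma\mu+\gamma^2\ell^2)^{1/2}$, which exceeds our $\eta=1-\gamma\mu$. Since their bound increases with the rate, it also follows with their constants.

For nonexpansive priors a zero need not exist, and [1] adds one hypothesis.

**Assumption 4.** *The set $\mathrm{Zer}(G)$ is nonempty, and there is a finite $R>0$ with $\|x^k-x^*\|\le R$ for all $x^*\in\mathrm{Zer}(G)$ and all $k\ge1$.*

**Theorem 2.** *Let Assumptions 1–4 hold, let $x^*\in\mathrm{Zer}(G)$, and let $0<\gamma<2/M$. Then for every $t\ge1$ the iterates (1) satisfy*

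$$\min_{1\le k\le t}\|G(x^{k-1})\|^2\le\frac1t\sum_{k=1}^t\|G(x^{k-1})\|^2\le\frac{M}{2-\gamma M}\left(\frac{R_0^2}{\gamma t}+2\tau\sigma\varepsilon R\right).\tag{3}$$

Appendix 6.2 contains the proof. For $0<\gamma<1/M$, [1, Theorem 2] bounds the same quantities by

$$\frac{B_1}{t}+\tau\sigma\varepsilon B_2,\qquad B_1=\frac{MR^2}{\gamma},\quad B_2=M(2R+\gamma\tau\sigma\varepsilon).\tag{4}$$

There the radius $R$ must also cover the starting point, that is, $R_0\le R$. The proof in [1] uses this tacitly, and Section 4.2 shows that it cannot be omitted. Since $2-\gamma M>1$ for these steps, (3) implies (4), even without the term $\gamma\tau\sigma\varepsilon$ in $B_2$.

The other two theorems of [1] give statistical interpretations of these bounds and are not reproved here. Its Theorem 3 is a sufficient condition for Assumption 3. Its Theorem 4 concerns proximal priors and does not hold as printed (Section 4.3).

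## 4 Evaluation on Scalar Examples

The following examples have $n=1$ and can be checked by hand. The proofs do not depend on them.

### 4.1 Theorem 1 is exact

Take $g=0$, $D(x)=\lambda x$, $\widehat D(x)=\lambda x+\sigma\varepsilon$, and $x^0\ge0$. Then $x^*=0$ and $x^k=\eta x^{k-1}+\gamma\tau\sigma\varepsilon$. Hence (2) is an equality for every $t$ and every admissible choice of the parameters.

### 4.2 The role of the starting point

Take $g(x)=x^2/2$, $D=\widehat D=-I$, $L=\tau=\sigma=\varepsilon=1$, $\gamma=0.3$, and $x^0=1$. Then $G(x)=3x$ and $x^k=10^{-k}$, so Assumption 4 holds with $R=0.1$. At $t=1$ the expression (4) equals $1.6$, whereas $|G(x^0)|^2=9$. This is why (3) keeps $R_0$ and $R$ separate.

### 4.3 The objective bound for proximal priors

Suppose that $D=\mathrm{prox}_{\sigma^2h}$ for a convex $S$-Lipschitz function $h$, and that $\tau=1/\sigma^2$. Theorem 4 of [1] bounds the average optimality gap of $g+h$ by a quantity that tends to $\varepsilon^2R/\sigma^2+S^2\sigma^2/2$ as $t\to\infty$.

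Take $g(x)=x^2/2$, $h=0$, $S=1/8$, $\sigma=1$, $\widehat D(x)=x+1/4$, and $x^0=1/4$. The iterates are constant, and we may take $\varepsilon=R=1/4$. The gap is always $1/32$, which exceeds the limiting bound $3/128$.

## 5 Conclusion

Both mismatch bounds for SD-RED follow from the Lipschitz constant of the exact update. That constant is easy to find once the linear part of the regularizer is grouped with the data-fidelity gradient. The argument also shows that the worst-case limiting error for contractive priors is exactly $\sigma\varepsilon/(1-\lambda)$, independently of $\tau$, $L$, and the admissible step size.

## 6 Appendix

Appendices 6.1 and 6.2 deduce the theorems from Proposition 1, which is proved from first principles in Appendix 6.3. Both deductions use the notation $r_k:=\|x^k-x^*\|$ and the following form of (1) and Assumption 3:

$$x^k=(I-\gamma G)(x^{k-1})+e^k,\qquad e^k:=\gamma\tau(\widehat D-D)(x^{k-1}),\qquad\|e^k\|\le\gamma\tau\sigma\varepsilon.\tag{5}$$

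### 6.1 Proof of Theorem 1

Since $\gamma\tau<1$, we have $0<\eta<1$. By Proposition 1 with $s=\gamma$, the map $I-\gamma G$ is an $\eta$-contraction. By Banach's theorem it has a unique fixed point $x^*$, which is the unique zero of $G$. Now (5) gives

$$r_k\le\eta\,r_{k-1}+\gamma\tau\sigma\varepsilon=\eta\,r_{k-1}+(1-\eta)\frac{\sigma\varepsilon}{1-\lambda},$$

and (2) follows by induction. ∎

### 6.2 Proof of Theorem 2

Fix $k\ge1$, and put $a:=x^{k-1}-x^*$ and $w:=G(x^{k-1})$. Since $G(x^*)=0$, Proposition 1 with $s=2/M$ gives $\|a-(2/M)w\|\le\|a\|$. Squaring yields $w^{\mathsf T}a\ge\|w\|^2/M$. Therefore

$$r_k^2-2\gamma\tau\sigma\varepsilon R\;\le\;\|x^k-x^*-e^k\|^2\;=\;\|a-\gamma w\|^2\;\le\;r_{k-1}^2-\gamma\Big(\frac2M-\gamma\Big)\|w\|^2,$$

where the first inequality uses Cauchy–Schwarz and $r_k\le R$, and the equality is (5). Summing over $k=1,\dots,t$ gives

$$\gamma\Big(\frac2M-\gamma\Big)\sum_{k=1}^t\|G(x^{k-1})\|^2\le R_0^2+2t\gamma\tau\sigma\varepsilon R.$$

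This is the second inequality in (3). The first holds because a minimum is at most an average. ∎

### 6.3 The estimate behind both theorems

**Proposition 1.** *Under Assumptions 1–2, for every $0<s\le2/M$, the map $I-sG$ is Lipschitz with constant $1-s\tau(1-\lambda)$.*

*Proof.* Put $c:=1-s\tau$, so that the condition on $s$ reads $sL\le2c$, and write

$$I-sG=(cI-s\nabla g)+s\tau D.\tag{6}$$

The last term is $s\tau\lambda$-Lipschitz. By the triangle inequality, it suffices to show that $cI-s\nabla g$ is $c$-Lipschitz.

If $g$ is $C^2$, its Hessian is symmetric with eigenvalues in $[0,L]$. The Jacobian $cI-s\nabla^2g$ is then symmetric with eigenvalues in $[c-sL,c]\subseteq[-c,c]$, and the mean value inequality gives the claim.

In general, let $g_j$ be the convolution of $g$ with a smooth probability density supported in $\{\|z\|\le1/j\}$. The function $g_j$ is smooth. As an average of translates of $g$, it satisfies Assumption 1 with the same $L$, and $\|\nabla g_j-\nabla g\|\le L/j$ everywhere. Thus $cI-s\nabla g$ is a pointwise limit of $c$-Lipschitz maps, and so is $c$-Lipschitz. ∎
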